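# Optimizing over the Efficient Set with and without Linear Dependence: Sharp Test Bounds for Polyhedra and a Non-Borel Optimal Value for Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's bisection algorithm maximizes a linear function over the efficient set of a multiple objective linear program, provided that the function is a linear combination of the criteria. We show how far this approach extends, taking the criteria to be $k\ge2$ coordinates of the unit cube. Consider methods that may evaluate any continuous function of the data but may branch on at most $q$ signs, applied to polyhedra cut from the cube by $m\ge 2^q$ inequalities. With linear dependence, the shortest interval that such a method can guarantee for the optimal value has length exactly $2^{-q}\beta$, for an explicit constant $\beta$, and bisection attains it. Without linear dependence, no such method improves on the trivial interval. For compact convex feasible sets, bisection remains valid under linear dependence. Without it, and with three or more criteria, the optimal value is not a Borel function of the feasible set, even for sets described by bounds and one smooth convex inequality. In the worst case, no Borel procedure then estimates it better than a constant does, and no Borel dual problem improves on the trivial bound.

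**Key words.** Efficient set, multiple criteria decision making, bisection, topological complexity, analytic sets.

## 1. Introduction

Let $C$ be a real $k\times n$ matrix with rows $c_1^T,\ldots,c_k^T$, where $k\ge2$, and let $X\subset R^n$ be nonempty, compact and convex. The problem

$$\text{VMAX: } Cx,\quad\text{subject to } x\in X,$$

is a multiple objective linear program when $X$ is a polyhedron.

DEFINITION 1.1. A point $x^0\in X$ is *dominated* if some $x\in X$ satisfies $Cx\ge Cx^0$ and $Cx\ne Cx^0$. Otherwise it is *efficient*.

Write $X_E$ for the set of efficient points. By compactness, for each $x\in X$ there is a $z\in X_E$ with $Cz\ge Cx$. Given $d\in R^n$, we study

$$\theta(X)=\sup\langle d,x\rangle,\quad\text{subject to } x\in X_E .$$

As in Benson [3], this is problem (PD) when $d^T=w^TC$ for some $w\in R^k$. We reserve the name (PI) for the case where no such $w$ exists.

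Suppose that the rows of $C$ are linearly independent. After changing variables, projecting out those that appear in no objective, and translating and scaling, we obtain one of two *standard forms*. In both, $X\subseteq[0,1]^n$ and the criteria are $x_1,\ldots,x_k$. For (PD), $n=k$ and $d=w$. For (PI), $n=k+1$ and the objective is $x_{k+1}$. All of our bounds are stated for these forms.

Optimization over the efficient set began with Philip [15] and Benson [4], and is surveyed in [20]. For polyhedral (PD), Benson [3] showed that $\theta$ is the least $t$ at which the optimal value of a parametric convex maximization problem vanishes. His algorithm combines bisection on $t$ with an extreme point search. He also gave an example in which this test fails for (PI). The example leaves open whether some other test could replace it, whether halving is the best use of a test, and whether $X$ must be polyhedral.

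We answer these questions as follows.

(a) For polyhedral (PD) with $m\ge2^q$ inequalities, $q$ sign tests of continuous functions can confine $\theta$ to an interval of length $2^{-q}\beta(w)$ and no shorter. Here $\beta(w)$ is the sum of the $k-1$ largest of the numbers $\max\{0,-w_j\}$ (Theorem 3.1).

(b) For polyhedral (PI) with $m>2^{q-1}$ inequalities, $q$ such tests cannot guarantee an interval shorter than $[0,1]$. About $\log_2(mn)$ tests determine $\theta$ exactly (Theorems 3.2 and 3.3).

(c) For convex (PD), Benson's test survives, and needs no bound on the weights (Theorem 2.1).

(d) For a class of smooth convex problems with three criteria and one parameter, we determine all optimal value functions. When one criterion is minimized, they are the lower semicontinuous functions. For an independent objective, they are the functions whose strict upper level sets are analytic (Theorem 4.1).

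(e) Hence, for convex (PI) with $k\ge3$, the value $\theta$ is not Borel. For $k=2$, two successive limits of continuous functions are necessary and sufficient to represent it (Corollary 4.1 and Theorem 4.2).

Statement (e) is the strongest of these. It rules out convergent methods for general convex (PI), even if they solve infinitely many global optimization subproblems exactly, as long as each step is Borel. It also rules out necessary and sufficient optimality conditions of multiplier type.

Several earlier results are close to ours. Efficient sets of convex problems need not be closed [1], and their closures vary discontinuously [13]. The lower semicontinuity in Lemma 2.1 is classical [17, 18]. Problem (PI) is NP-hard [12], but that concerns running time, whereas our bounds hold for unlimited running time.

Counting the branchings of an algorithm is due to Smale [16]. We use Hertling's model [10], in which continuous operations are free. Lemma 2.2 and the binary search in Theorem 3.3 adapt his arguments on nested discontinuities. Novak and Woźniakowski [14] showed that bisection is nearly optimal, in this sense, for finding zeros. Counting successive limits follows Hansen [9], and obstructions to computing solutions of linear programs from inexact data are given in [2].

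The closest precedent for (d) is due to Bolte, Le, Pauwels and Vaiter [6]. They showed that smooth bilevel programs, with no convexity required at the lower level, can reproduce arbitrary lower semicontinuous functions. The idea of encoding sets by smooth functions in a lower level problem is theirs. Functions with analytic level sets are familiar in dynamic programming with Borel data [5]. To our knowledge, neither the bounds in (a) and (b) nor the failure of measurability in (e) has been observed before.

Section 2 collects the preliminary results. Section 3 treats polyhedra, Section 4 treats convex sets, and Section 5 discusses the scope of the results.

## 2. Theoretical Background

Let $\mathcal K^n$ be the space of nonempty compact convex subsets of $[0,1]^n$, with the Hausdorff metric. The first two results hold for any matrix $C$.

LEMMA 2.1. *If $\varphi:\mathcal K^n\times R^k\to R$ is continuous, then $X\mapsto\sup\{\varphi(X,Cx)\mid x\in X_E\}$ is lower semicontinuous.*

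*Proof.* Let $X^\nu\to X$ and $x\in X_E$. Choose $x^\nu\in X^\nu$ with $x^\nu\to x$, and efficient points $z^\nu$ of $X^\nu$ with $Cz^\nu\ge Cx^\nu$. Every limit point $z$ of $(z^\nu)$ lies in $X$ and satisfies $Cz\ge Cx$, so $Cz=Cx$. Thus $\varphi(X^\nu,Cz^\nu)\to\varphi(X,Cx)$. ■

Next, define

$$h_{X,t}(x)=\min_{z\in X}\max\{0,\langle c_1,x-z\rangle,\ldots,\langle c_k,x-z\rangle,\langle d,z\rangle-t\},\qquad \pi(X,t)=\max_{x\in X}h_{X,t}(x).$$

For polyhedral $X$, linear programming duality turns this into the bilinear program of [3, Theorem 2.2], with the multipliers normalized differently.

THEOREM 2.1. *The function $h_{X,t}$ is convex on $R^n$, and $\pi$ is nonnegative and continuous on $\mathcal K^n\times R$. For problem (PD), $\pi(X,t)=0$ if and only if $\theta(X)\le t$.*

*Proof.* The expression being minimized is nonnegative, and is jointly convex and Lipschitz in $(x,z,t)$. This gives the first sentence.

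Now $\pi(X,t)=0$ means that for each $x\in X$ there is a $z\in X$ with $Cz\ge Cx$ and $\langle d,z\rangle\le t$. If $\theta(X)\le t$, any efficient $z$ with $Cz\ge Cx$ will do. Conversely, let $\pi(X,t)=0$ and $x\in X_E$. The corresponding $z$ has $Cz=Cx$, and linear dependence gives $\langle d,x\rangle=\langle d,z\rangle\le t$. ■

For polyhedra we take the data themselves as the instance. Let $\mathcal P_m$ be the set of pairs $(A,b)\in R^{m\times n}\times R^m$ for which some $x\in[0,1]^n$ satisfies $Ax<b$. Such a pair represents

$$X=\{x\in[0,1]^n\mid Ax\le b\}.$$

The map $(A,b)\mapsto X$ from $\mathcal P_m$ to $\mathcal K^n$ is continuous. Indeed, limits of feasible points are feasible, while strictly feasible points are dense in $X$ and survive small changes in the data.

DEFINITION 2.1. A *$q$-test method* on $\mathcal P_m$ or $\mathcal K^n$ is a decision tree of depth at most $q$. Each internal node carries a real function, continuous on the set of instances that reach the node, and branches according to whether its value is positive, zero or negative. Each leaf carries functions $L$ and $U$, continuous on the set of instances that reach the leaf, with $L\le\theta\le U$ there. The *width* of the method is the supremum of $U-L$ over all instances.

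The functions may be arbitrarily hard to evaluate. In particular, a method may use any number of optimal values of global optimization problems, provided that these values depend continuously on the data. A method on $\mathcal K^n$ induces one on each $\mathcal P_m$, of no greater width.

Call a list $Z_0,\ldots,Z_N$ of nonempty sets of instances a *chain* if each $Z_{i-1}$ lies in the closure of $Z_i$.

LEMMA 2.2. *Let $Z_0,\ldots,Z_N$ be a chain with $N\ge2^q$. Suppose that $|\theta(z)-\theta(z')|\ge\delta$ whenever $z\in Z_{i-1}$, $z'\in Z_i$ and $1\le i\le N$. Then every $q$-test method has width at least $\delta$.*

*Proof.* Suppose that all instances of a chain reach a node with test function $g$. If $g$ vanishes on all of them, the whole chain follows one branch.

Otherwise let $Z_j$ be the first member containing a point $z$ with $g(z)\ne0$. Let $O$ be the set of instances at this node on which $g$ has the sign of $g(z)$. The members before $Z_j$ form a chain that follows the zero branch. Since $O$ is relatively open, each point of $Z_l\cap O$ is a limit of points of $Z_{l+1}\cap O$. So $Z_j\cap O,Z_{j+1}\cap O,\ldots$ also form a chain, which follows another branch. One of these two chains has at least half of the members.

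The given chain has more than $2^q$ members, so a chain with at least two members reaches a leaf. Hence, for some $i$, this leaf is reached by a point $z\in Z_{i-1}$ and by points $z^\nu\in Z_i$ converging to $z$. By continuity, $[L(z),U(z)]$ contains both $\theta(z)$ and every limit point of $\theta(z^\nu)$. Its length is therefore at least $\delta$. ■

## 3. Bounds for Polyhedral Problems

Write $w_j^+=\max\{0,w_j\}$ and $w_j^-=\max\{0,-w_j\}$, and put

$$\beta=\beta(w)=\sum_{j=1}^k w_j^- -\min_j w_j^- .$$

Since $k\ge2$, we have $\beta=0$ exactly when $w\ge0$.

THEOREM 3.1. *Consider (PD) in standard form, and let $q\ge0$. The least width of a $q$-test method is $2^{-q}\beta$, both on $\mathcal K^k$ and on $\mathcal P_m$ for every $m\ge2^q$. It is attained by bisection.*

*Proof.* We first construct a continuous function $U_0$ on $\mathcal K^k$ such that

$$U_0-\beta\le\theta\le U_0. \tag{1}$$

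Suppose that some $w_j\ge0$, so that $\beta=\sum_j w_j^-$. Let $U_0(X)=\max_{x\in X}\langle w^+,x\rangle$. This maximum is attained at an efficient point, and $0\le\langle w^-,x\rangle\le\beta$ on the cube. This gives (1).

Suppose instead that $w<0$. Let $I_j=\max_{x\in X}x_j$ and $U_0(X)=\max_j w_jI_j$. For each $j$, some efficient $x$ has $x_j=I_j$, and then

$$\langle w,x\rangle\ge w_jI_j-\sum_{l\ne j}w_l^-\ge w_jI_j-\beta .$$

For the other inequality, let $x\in X_E$. By separation, $x$ maximizes $\langle\lambda,\cdot\rangle$ over $X$ for some nonzero $\lambda\ge0$. Scale $\lambda$ so that $\lambda\le w^-$, with equality in some coordinate $j$. Since $X$ lies in the nonnegative orthant,

$$\langle w^-,x\rangle\ge\langle\lambda,x\rangle=\max_{z\in X}\langle\lambda,z\rangle\ge w_j^-I_j .$$

Hence $\langle w,x\rangle\le U_0(X)$, and (1) holds in this case too.

Now bisect the interval (1) $q$ times, testing $\pi(X,t)$ at the current midpoint $t$. At each node, $t$ is $U_0(X)$ minus a constant. By Theorem 2.1, this is a $q$-test method of width $2^{-q}\beta$.

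For the lower bound, assume that $\beta>0$. Choose an index $p$ minimizing $w_p^-$, and set

$$N=2^q,\qquad \tau_i=1-i/N\quad(0\le i\le N),\qquad \sigma(x)=\frac1\beta\sum_{j\ne p}w_j^-x_j .$$

The coefficients of $\sigma$ are nonnegative and sum to one. Fix $\eta\in(0,1)$. For $\alpha\in[0,\eta]^N$, consider the inequalities

$$x_p+\alpha_l(\sigma(x)-\tau_l)\le1,\qquad l=1,\ldots,N, \tag{2}$$

together with $m-N$ copies of $x_p\le1$. The origin is strictly feasible, so these data lie in $\mathcal P_m$. Let $Z_i$ consist of the instances with $\alpha_1,\ldots,\alpha_i>0$ and $\alpha_l=0$ for $l>i$. Then $Z_0,\ldots,Z_N$ is a chain.

Take an instance in $Z_i$. Every point of the cube with $x_p\le1-\eta$ is feasible, and so is every point with $\sigma(x)\le\tau_i$. If $x_p<1-\eta$ or $\sigma(x)<\tau_i$, some coordinate can therefore be increased. So efficient points satisfy $x_p\ge1-\eta$ and $\sigma(x)\ge\tau_i$.

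Next, let $\bar x_j=\tau_i$ for those $j\ne p$ with $w_j<0$, and let $\bar x_j=1$ for all other $j$. This point is feasible. A feasible $z\ge\bar x$ has $z_p=1$, and hence $\sigma(z)\le\tau_i$, by inequality $i$ of (2) if $i\ge1$ and trivially if $i=0$. This forces $z=\bar x$, so $\bar x$ is efficient.

Put $\kappa=w_p+\sum_{j\ne p}w_j^+$. Since $\langle w,x\rangle=w_px_p+\sum_{j\ne p}w_j^+x_j-\beta\sigma(x)$, we obtain

$$\kappa-\beta\tau_i\le\theta\le\kappa-\beta\tau_i+\eta|w_p|\qquad\text{on }Z_i .$$

By Lemma 2.2, the width is at least $\beta/N-\eta|w_p|$. Letting $\eta\to0$ completes the proof. ■

In this proof, $\theta$ rises along the chain in small steps. Without linear dependence, it can rise and fall by the full amount at every step.

THEOREM 3.2. *Consider (PI) in standard form. If $m\ge1$ and $2^q<2m$, then every $q$-test method on $\mathcal P_m$ has width at least $1$.*

*Proof.* Write $(y,u,v)=(x_1,x_2,x_{k+1})$. The criteria $x_3,\ldots,x_k$ will not occur in the constraints, so they equal $1$ at efficient points and may be ignored. With $\tau_l=1-l/(m+1)$, consider

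$$y+\alpha_l(u-\tau_l)+\delta_lv\le1,\qquad l=1,\ldots,m, \tag{3}$$

where $0\le\delta_l\le\alpha_l/(m+1)$. The origin is strictly feasible.

List the parameters in the order $\alpha_1,\delta_1,\alpha_2,\delta_2,\ldots,\alpha_m,\delta_m$. Let $Z_j$ consist of the instances in which the first $j$ parameters are positive and the rest are zero. Then $Z_1,\ldots,Z_{2m}$ is a chain.

On $Z_{2i-1}$, the point $(1,\tau_i,1)$ is feasible, because $\delta_i=0$ and $\alpha_l(\tau_i-\tau_l)+\delta_l\le0$ for $l<i$. It is efficient, because inequality $i$ forces $u\le\tau_i$ when $y=1$. So $\theta=1$.

On $Z_{2i}$, let $(y,u,v)$ be feasible with $v>0$. If $y<1$, replacing $v$ by $0$ makes every inequality in (3) strict, after which $y$ can be increased. If $y=1$, inequality $i$ gives $u<\tau_i$, so the feasible point $(1,\tau_i,0)$ dominates. Thus all efficient points have $v=0$, and $\theta=0$.

The chain has more than $2^q$ members, so Lemma 2.2 applies with $\delta=1$. ■

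In particular, even for $k=m=2$, no continuous function of the data has a sign that tells whether $\theta>1/2$. The failure in Benson's example is therefore shared by every continuous test.

For fixed $n$, the logarithmic threshold in these theorems is correct up to an additive constant.

THEOREM 3.3. *For both (PD) and (PI), there is a $q$-test method on $\mathcal P_m$ of width zero with $q=\lceil\log_2(m(n+1)+1)\rceil$.*

*Proof.* By the Tarski–Seidenberg theorem, $\mathcal P_m$ and $\theta$ are semialgebraic. We use two facts from [8, Chapters 3 and 4]. The domain of a semialgebraic function splits into finitely many semialgebraic cells on each of which the function is continuous. For a nonempty semialgebraic set $S$, the set $(\operatorname{cl}S)\setminus S$ has smaller dimension than $S$.

Let $S_0=\mathcal P_m$, and let $S_{i+1}$ be the closure in $S_i$ of the set of discontinuities of $\theta|_{S_i}$. Each discontinuity lies in the closure of a cell to which it does not belong. Hence $\dim S_{i+1}<\dim S_i$ whenever $S_i\ne\emptyset$. With $D=m(n+1)$, it follows that $S_{D+1}=\emptyset$.

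Each $S_i$ is closed in $\mathcal P_m$, so membership in a nonempty $S_i$ is decided by the sign of the distance to it. Binary search finds, in $q$ tests, the index $i\in\{0,\ldots,D\}$ for which the instance lies in $S_i\setminus S_{i+1}$. On that set $\theta$ is continuous, and we take $L=U=\theta$. ■

## 4. Extension to Convex Problems

Theorem 3.1 shows that passing from polyhedra to convex sets costs nothing for (PD). For (PI), the alternation in Theorem 3.2 can now continue forever. With a third criterion, it can do so at a continuum of places at once.

We use the following facts from [11, Section 14].

- A subset of $[0,1]$ is *analytic* if it is the projection of a Borel subset of $[0,1]\times\mathcal M$ for some Polish space $\mathcal M$.
- Every analytic subset of $[0,1]$ is the projection of a $G_\delta$ subset of $[0,1]\times\Gamma$, where $\Gamma$ is the Cantor set.
- Some analytic subsets of $[0,1]$ are not Borel.
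- An analytic set whose complement is analytic is Borel (Suslin's theorem).

For $0<\rho\le1$ and a nonempty set $J$ of positive integers, let

$$T(\rho,J)=\{(u,v)\in[0,1]^2\mid u\le(\rho-v)/j\ \text{ for all }j\in J\}.$$

LEMMA 4.1. *If $J$ is finite, then $(\rho/\max J,0)$ is the only maximizer of $u$ over $T(\rho,J)$. If $J$ is infinite, then $T(\rho,J)=\{0\}\times[0,\rho]$.*

*Proof.* Any one of the inequalities forces $v\le\rho$. Given this, the inequality for a larger $j$ implies the one for a smaller $j$. Both claims follow. ■

Call $f\in C^\infty(R^4)$ *admissible* if, on $[0,1]^4$, it is concave and takes values in $[0,1]$. For such an $f$ and $s\in[0,1]$, let

$$X_s=\{(y,r,u,v)\in[0,1]^4\mid y\le f(s,r,u,v)\},$$

with criteria $y$, $r$ and $u$. The map $s\mapsto X_s$ into $\mathcal K^4$ is continuous, and efficient points satisfy $y=f(s,r,u,v)$. Equivalently, this is a problem on the cube $[0,1]^3$ with one smooth concave criterion and two linear ones.

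LEMMA 4.2. *Let $O_1,O_2,\ldots$ be open subsets of $R^2$, and let $\ell_1,\ell_2,\ldots$ be affine functions that do not exceed $2$ on $[0,1]^2$. Put*

$$S(s,r)=\{(u,v)\in[0,1]^2\mid \ell_\nu(u,v)\le0\ \text{ whenever }(s,r)\in O_\nu\}.$$

*There is an admissible $f$ such that, for all $s,r\in[0,1]$:*

(a) *if $(u,v)\in S(s,r)$, then $(f(s,r,u,v),r,u,v)$ is efficient in $X_s$ if and only if $(u,v)$ maximizes $u$ over $S(s,r)$;*

(b) *if every $\ell_\nu$ is strictly increasing in $v$, then every efficient point $(y,r,u,v)$ of $X_s$ with $v>0$ has $(u,v)\in S(s,r)$.*

*Proof.* Let $\chi$ be the $C^\infty$ function that vanishes for $\xi\le0$ and has $\chi''(\xi)=e^{-1/\xi}$ for $\xi>0$. It is strictly increasing on $[0,\infty)$. Since $\chi''$ is nondecreasing and at most $1$, we have $0\le\chi'\le2\chi''$ on $(-\infty,2]$. Therefore

$$(\chi')^2\le4\chi''\quad\text{on }(-\infty,2]. \tag{4}$$

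By Whitney's theorem [19], there is a $\psi_\nu\in C^\infty(R^2)$ that is nonzero exactly on $O_\nu$. Let

$$F_\nu(s,r,u,v)=\psi_\nu(s,r)^2\,\chi(\ell_\nu(u,v)).$$

Differentiate twice along a line whose direction has $(s,r)$-component $\zeta$. Using dots for these derivatives and dropping the index,

$$\ddot F=2\chi(\dot\psi^2+\psi\ddot\psi)+4\chi'\psi\dot\psi\dot\ell+\chi''\psi^2\dot\ell^2 .$$

On $[0,1]^4$, inequality (4) gives

$$4|\chi'\psi\dot\psi\dot\ell|\le\tfrac14(\chi')^2\psi^2\dot\ell^2+16\dot\psi^2\le\chi''\psi^2\dot\ell^2+16\dot\psi^2 .$$

Hence $\ddot F\ge2\chi\psi\ddot\psi-16\dot\psi^2$. So there is a constant $K_\nu$ with $\ddot F_\nu\ge-K_\nu\|\zeta\|^2$ on $[0,1]^4$.

Choose $\varepsilon_\nu>0$ so that $\varepsilon_\nu K_\nu\le2^{-\nu}$, and so that $\varepsilon_\nu F_\nu$ and its partial derivatives up to order $\nu$ are bounded by $2^{-\nu}$ on $[-\nu,\nu]^4$. Then $\Psi=\sum_\nu\varepsilon_\nu F_\nu$ is $C^\infty$. On $[0,1]^4$ it satisfies $0\le\Psi\le1$ and $\ddot\Psi\ge-\|\zeta\|^2$. It follows that

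$$f=1-\tfrac14\,(s^2+r^2+\Psi)$$

is admissible. On the cube, $\Psi(s,r,u,v)=0$ exactly when $(u,v)\in S(s,r)$.

For (a), the point in question has $y=1-(s^2+r^2)/4$. A point $(y',r',u',v')\in X_s$ with $y'\ge y$ satisfies $r'^2+\Psi(s,r',u',v')\le r^2$. If also $r'\ge r$, then $r'=r$, $y'=y$ and $(u',v')\in S(s,r)$. Conversely, every $(u',v')\in S(s,r)$ gives a point $(y,r,u',v')$ of $X_s$. So the point is dominated exactly when $S(s,r)$ contains a pair with $u'>u$.

For (b), let $v>0$ and $(u,v)\notin S(s,r)$. Then some $F_\nu$ is positive. Replacing $v$ by $0$ strictly decreases that term and increases no other. This increases $f$ and leaves $r$ and $u$ unchanged, so the point is dominated. ■

The next theorem compares a linearly dependent objective with an independent one, on the same class of feasible sets.

THEOREM 4.1. *Let $\gamma:[0,1]\to[0,1]$.*

(a) *There is an admissible $f$ with $\gamma(s)=\sup\{1-u\mid(y,r,u,v)\in(X_s)_E\}$ for all $s$ if and only if $\gamma$ is lower semicontinuous.*

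(b) *There is an admissible $f$ with $\gamma(s)=\sup\{v\mid(y,r,u,v)\in(X_s)_E\}$ for all $s$ if and only if $\{s\mid\gamma(s)>t\}$ is analytic for every $t$.*

*Proof.* Let $\rho_1,\rho_2,\ldots$ enumerate the rationals in $(0,1)$.

Necessity in (a) follows from Lemma 2.1. For sufficiency, choose open sets $V_i\subseteq R$ with $V_i\cap[0,1]=\{s\mid\gamma(s)>\rho_i\}$. Apply Lemma 4.2 with $O_i=V_i\times R$ and $\ell_i=u-1+\rho_i$. Then $S(s,r)=[0,1-\gamma(s)]\times[0,1]$. By Lemma 4.2(a), there are efficient points with $u=1-\gamma(s)$, and none with smaller $u$.

For necessity in (b), note that the pairs $(s,x)$ with $x\in X_s$ form a compact set. The triples $(s,x,x')$ with $x,x'\in X_s$ and $x'$ dominating $x$ form a $\sigma$-compact set, whose projection to $(s,x)$ is again $\sigma$-compact. So the pairs with $x\in(X_s)_E$ and $v>t$ form a Borel set. Its projection is $\{s\mid\gamma(s)>t\}$.

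For sufficiency in (b), choose pairwise disjoint open intervals $H_1,H_2,\ldots$ in $(0,1)$. Each contains a copy of the Cantor set. Hence there is a $G_\delta$ subset $G_i$ of $R^2$, contained in $[0,1]\times H_i$, whose projection to the first coordinate is $\{s\mid\gamma(s)>\rho_i\}$. Write $G_i=\bigcap_jO_{ij}$, where the sets

$$R\times H_i\supseteq O_{i1}\supseteq O_{i2}\supseteq\cdots$$

are open. Apply Lemma 4.2 to the countable family consisting of the pairs

$$\big(O_{ij},\ u-(\rho_i-v)/j\big),\qquad i,j\ge1,$$

and the additional pair $(R^2,\ u+v-1)$. All of these affine functions are strictly increasing in $v$.

Fix $(s,r)\in[0,1]^2$. If it lies in no $O_{ij}$, then $S(s,r)=T(1,\{1\})$. Otherwise $r\in H_i$ for exactly one $i$, and $S(s,r)=T(\rho_i,J)$ with $J=\{j\mid(s,r)\in O_{ij}\}$. Here the inequality $u+v\le1$ is redundant. The set $J$ is infinite exactly when $(s,r)\in G_i$.

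Lemmas 4.1 and 4.2 now describe the efficient points of $X_s$ with second coordinate $r$. If $(s,r)\in G_i$, the largest value of $v$ among them is $\rho_i$. If $(s,r)$ lies in no $G_i$, none of them has $v>0$. Consequently

$$\sup_{(X_s)_E}v=\sup\big(\{0\}\cup\{\rho_i\mid\gamma(s)>\rho_i\}\big)=\gamma(s).\qquad■$$

COROLLARY 4.1. *Consider (PI) in standard form with $k\ge3$. There is a continuous curve $s\mapsto X_s$ in $\mathcal K^{k+1}$, along which $\theta$ takes only the values $0$ and $1$, with the following properties.*

(a) *For every Borel function $V:\mathcal K^{k+1}\to R$, there is an $s$ with $|V(X_s)-\theta(X_s)|\ge1/2$. In particular, $\theta$ is not Borel.*

(b) *For every Borel rule that selects an efficient point of each $X$, there is an $s$ with $\theta(X_s)=1$ for which the selected point has objective value $0$.*

(c) *Let $\mathcal M$ be a Polish space, and let $\Delta:\mathcal K^{k+1}\times\mathcal M\to R\cup\{+\infty\}$ be Borel, with $\Delta(X,\mu)\ge\theta(X)$ for all $X$ and $\mu$. Then there is an $s$ with $\theta(X_s)=0$ and $\inf_\mu\Delta(X_s,\mu)\ge1$.*

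*Proof.* Let $B\subset[0,1]$ be analytic and not Borel, and apply Theorem 4.1(b) to its indicator function. For $k>3$, multiply each $X_s$ by $[0,1]^{k-3}$ and treat the new coordinates as criteria. This does not change $\theta$.

If (a) failed, $B$ would equal the Borel set $\{s\mid V(X_s)>1/2\}$.

In (b), the values of $s$ for which the selected point has positive objective value form a Borel subset of $B$. This subset must be proper.

In (c), the set $\{s\mid\Delta(X_s,\mu)<1\text{ for some }\mu\}$ is analytic and disjoint from $B$. By Suslin's theorem, it is not the whole complement of $B$. ■

Any procedure built from countably many continuous operations, sign tests, Borel selections of solutions to subproblems, and passages to the limit computes a Borel function. Parts (a) and (b) therefore apply to penalty, scalarization and discretization schemes alike.

Part (c) excludes a duality theory without gaps. For (PD), Theorem 2.1 supplies one: take $\Delta(X,t)=t$ if $\pi(X,t)=0$, and $+\infty$ otherwise.

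Part (c) also applies to optimality conditions. Suppose that a Borel condition on $(X,x,\mu)$ guarantees that $x$ is optimal. Let $\Delta$ equal $\langle d,x\rangle$ where the condition holds, and $+\infty$ elsewhere. By (c), there is an instance in which every efficient point is optimal, yet none satisfies the condition for any $\mu$.

The last result shows that three criteria are needed for these conclusions, and settles the case of two.

THEOREM 4.2. *Consider (PI) in standard form.*

(a) *There are continuous functions $\theta_{ij}$ on $\mathcal K^{k+1}$ such that $\theta(X)=\lim_i\lim_j\theta_{ij}(X)$ whenever the set $CX_E$ is closed. For $k=2$, this holds for every $X$.*

(b) *For $k=2$, if $V$ is a pointwise limit of continuous functions on $\mathcal K^3$, then $|V(X)-\theta(X)|\ge1/2$ for some $X$.*

*Proof.* For (a), put $\varphi_i(X,\omega)=\max_{x\in X}[\langle d,x\rangle-i\|Cx-\omega\|]$ for $\omega\in R^k$, and

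$$\theta_i(X)=\sup_{z\in X_E}\varphi_i(X,Cz)=\max_{x\in X}\big[\langle d,x\rangle-i\operatorname{dist}(Cx,CX_E)\big].$$

The function $\theta_i$ is bounded, and is lower semicontinuous by Lemma 2.1. By Baire's theorem, it is the limit of an increasing sequence of continuous functions $\theta_{ij}$.

The values $\theta_i(X)$ decrease with $i$ and are at least $\theta(X)$. Maximizers $x^i$ in the last expression therefore satisfy $\operatorname{dist}(Cx^i,CX_E)\to0$. If $CX_E$ is closed, each limit point $x$ of $(x^i)$ is efficient, and so $\lim_i\theta_i(X)\le\langle d,x\rangle\le\theta(X)$.

For $k=2$, closedness is well known, and we recall the reason. Let $a$ and $a'$ be the lexicographic maxima of $CX$ for the orders $(1,2)$ and $(2,1)$. Then $CX_E$ consists of the points $\omega\in CX$ that satisfy $\omega_2\ge a_2$ and $\omega_1\ge a'_1$ and maximize $\langle\lambda,\cdot\rangle$ over $CX$ for some $\lambda\ge0$ with $\lambda_1+\lambda_2=1$. These conditions are clearly necessary. They are sufficient because either $\lambda>0$ or they force $\omega\in\{a,a'\}$. They define a closed set.

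For (b), let $J$ range over the sets of positive integers that contain $1$. With the product topology, these sets form a compact metric space. The sets

$$X_J=\Big\{(y,u,v)\in[0,1]^3\ \Big|\ y\le1-\sum_{j\in J}4^{-j}\max\{0,\ u-(1-v)/j\}\Big\}$$

depend continuously on $J$. Take $y$ and $u$ as the criteria.

An efficient point with $v>0$ has $(u,v)\in T(1,J)$, since otherwise replacing $v$ by $0$ would permit a larger $y$. For $(u,v)\in T(1,J)$, the point $(1,u,v)$ is efficient exactly when $u$ is maximal over $T(1,J)$. By Lemma 4.1, $\theta(X_J)$ is $0$ for finite $J$ and $1$ for infinite $J$.

Suppose that $|V-\theta|<1/2$ everywhere. As a pointwise limit of continuous functions, $J\mapsto V(X_J)$ has a point of continuity [11, Theorem 24.14]. The finite sets and the infinite sets are both dense, so $V=1/2$ at that point. But there $|V-\theta|=1/2$, a contradiction. ■

## 5. Concluding Remarks

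For the standard forms, the results can be summarized as follows. The last column gives the number of successive limits of continuous functions needed to represent $\theta$ on all compact convex sets.

| Problem | Least width with $q$ tests on $\mathcal P_m$, $m\ge2^q$ | Limits needed on $\mathcal K^n$ |
|---|---|---|
| (PD), $w\ge0$ | $0$ | $0$ |
| (PD), some $w_j<0$ | $2^{-q}\beta(w)$ | $1$ |
| (PI), $k=2$ | $1$ | $2$ |
| (PI), $k\ge3$ | $1$ | no countable number suffices |

The second row uses Lemma 2.1, together with the discontinuity given by Theorem 3.1 for $q=0$. Theorem 4.1(b) also shows that the lower level value function of a semivectorial bilevel problem [7] need not be Borel, even when the lower level is smooth and convex.

The scope of these bounds is limited in three ways. First, Section 3 counts every branching, including the comparisons made while pivoting. It shows that bisection makes optimal use of continuous tests, but it does not bound the running time of the algorithm in [3] or the number of its convex maximizations. Second, the failure of measurability requires nonpolyhedral sets, and so does not conflict with the finite algorithms known for linear problems. Third, the examples are deliberately degenerate and say nothing about typical instances. They show that a convergence proof for convex (PI) with three or more criteria must assume more than compactness, convexity and smoothness.

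It remains open how the number of tests needed to compute $\theta$ exactly depends on $n$. Our bounds leave an additive gap of about $\log_2(n+1)$.
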